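# EXACT EFFICIENCY BOUNDS FOR BANDWIDTH SELECTION WHEN THE REGRESSION FUNCTION HAS JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For kernel regression with jumps, Wu and Chu (1993) showed that the cross-validated bandwidth has relative error of order $n^{-1/4}$, with a limiting variance of the form $V_1+V_2$. We determine how far this can be improved, for equally spaced design, Gaussian errors, and a smooth kernel. The regression function ranges over a shrinking neighborhood of a fixed discontinuous function, with $N_n\to\infty$ further jumps allowed at arbitrary locations. The local asymptotic minimax constant is exactly $V_1$ if $N_n=o(n^{1/4})$, exactly $V_1+V_2$ if $N_n/n^{1/4}\to\infty$, and strictly between them if $N_n/n^{1/4}$ has a finite positive limit. The same transition occurs for total variation neighborhoods, at radius of order one. An explicit correction of cross-validation attains $V_1$ in the first regime. Every selector that does so has infinite asymptotic risk in the second.

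*Key words and phrases:* Bandwidth selection, bounded variation, cross-validation, discontinuous regression function, local asymptotic minimax risk, quadratic functional.

## 1. Introduction

A kernel regression estimator averages the responses over a window, and its accuracy depends mainly on the width of that window. The usual benchmark is the bandwidth $h_M$ that minimizes the mean average square error (MASE). Since $h_M$ depends on the unknown regression function, one may ask how accurately any rule can estimate it.

For smooth curves much is known. For the relative rate $n^{-1/10}$ of cross-validation, see, for example, Rice (1984) and Härdle, Hall, and Marron (1988). For lower bounds in density estimation, see Hall and Marron (1987, 1991). For the best constant when there is enough smoothness for the rate $n^{-1/2}$, see Fan and Marron (1992). See also Loader (1999), who argues that the variability of cross-validation reflects real uncertainty about the bandwidth.

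Jumps change these rates. Wu and Chu (1993) showed that $h_M$ is then of order $n^{-1/2}$, and that the cross-validated bandwidth is asymptotically normal at the relative rate $n^{-1/4}$. For densities, see Van Es (1992). These papers describe one selector, and I know of no published efficiency bound to compare it with.

The variance found by Wu and Chu is a sum of two terms. The term called $V_1$ below comes from the noise near the jumps, and $V_2$ comes from the noise on the rest of the interval. We show that both have a meaning as information bounds. The first is unavoidable if small jumps may lie close to the visible ones. The second can be removed completely if there are $o(n^{1/4})$ further jumps, and it cannot be reduced if there may be many more than $n^{1/4}$.

The proofs use ideas from the estimation of quadratic functionals of normal means. For thresholded and recentered quadratic terms, see Cai and Low (2005). For the change of rate at square root sparsity, with its logarithmic factor, see Collier, Comminges, and Tsybakov (2017). For three-point priors, see Ingster and Suslina (2003). In the present problem the rate is the same on both sides of the transition, and it is the constant that changes.

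Section 2 defines the problem and a new selector. Section 3 states the results, Section 4 evaluates the constants in an example, and Section 5 contains the proofs.

## 2. Regression Settings

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=0,1,\ldots,n.$$
The function $m$ lies near a fixed function
$$m_0(x)=r(x)+\sum_{k=1}^q d_kI_{[t_k,1]}(x),$$
where $q\ge1$, the $t_k\in(0,1)$ are distinct, and the $d_k$ are nonzero.

Fix $\rho\in(0,1/2)$, and put $H_n=[n^{-1+\rho},n^{-\rho}]$ and $J=\{j:n^{-\rho}\le x_j\le1-n^{-\rho}\}$. Let $\hat m$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$, and let $\hat m_j$ be the same estimator computed without $Y_j$. Define
$$d_M(h)=n^{-1}\sum_{j\in J}E\big(\hat m(x_j)-m(x_j)\big)^2,\qquad \mathrm{CV}(h)=n^{-1}\sum_{j\in J}\big(Y_j-\hat m_j(x_j)\big)^2.$$
Their smallest minimizers over $H_n$ are $h_M=h_M(m)$ and $\hat h_{\rm CV}$. Wu and Chu modify $\hat m$ near 0 and 1. We omit a vanishing fraction of the design points from the sums instead, which leads to the same constants.

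We consider two kinds of neighborhood. In both, $\mathcal F_n$ consists of the functions $m=m_0+\phi$ that satisfy $\sum_i\phi(x_i)^2\le\Delta_n$ and one further condition.

**Case I.** $\phi$ is a step function with at most $\kappa_nn^{1/4}$ jumps. In this case put $\nu=1$.

**Case II.** $\phi$ has total variation at most $\kappa_n$. In this case put $\nu=1/2$.

The local asymptotic risk of a sequence of selectors is
$$\mathcal R(\hat h)=\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal F_n}E_m\min\big\{T,\ n^{1/2}(\hat h/h_M-1)^2\big\}.\tag{2.1}$$
Let $\mathcal R^*$ be its infimum over all selectors, including those that use $m_0$ and the error variance.

We now introduce the new selector. Divide $J$ into consecutive blocks $B$ of $\lceil n^{1/2}\rceil$ indices, the last possibly shorter. The contribution of $B$ to the slope of the cross-validation score is
$$S_B(h)=h\frac{d}{dh}\sum_{j\in B}\big(Y_j-\hat m_j(x_j)\big)^2.$$
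For $\lambda\ge1$, define a clipping function by $\chi(0)=0$ and $\chi'(x)=\min\{1,(2-|x|/\lambda)_+\}$. Thus $\chi(x)=x$ for $|x|\le\lambda$, and $|\chi|\le2\lambda$. Let $c_B(h)$ be the expectation of $\chi(S_B(h))$ when the $Y_i$ are independent $N(0,1)$. Put
$$\hat\sigma^2=\frac1{2n}\sum_{i=1}^n(Y_i-Y_{i-1})^2,\qquad \Psi(h)=\sum_B\big\{\chi(S_B(h)/\hat\sigma^2)-c_B(h)\big\}.$$
For $a\in[0,1]$, define
$$\tilde h=\hat h_{\rm CV}\exp\Big\{\frac{a\,\hat h_{\rm CV}\Psi(\hat h_{\rm CV})}{2\int K^2}\Big\}.\tag{2.2}$$
Most blocks contain no jump, so $\Psi$ measures the pure noise in the slope of CV. Formula (2.2) is a Newton step that removes a fraction $a$ of this noise. It uses neither $m_0$ nor the error variance, and it does not locate the jumps.

## 3. Results

The assumptions are as follows.

(A.1) The function $r$ has a bounded second derivative.

(A.2) The kernel $K$ is a symmetric probability density, vanishes outside $[-1,1]$, and is twice continuously differentiable on the real line.

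(A.3) The $\epsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$.

(A.4) $\Delta_n/n^{1/4}\to\infty$ and $\Delta_n/n^{1/2}\to0$.

(A.5) $\kappa_nn^{1/4}\to\infty$ and $\kappa_n\to\kappa\in[0,\infty]$.

The second part of (A.4) ensures that the MASE has the same leading term throughout $\mathcal F_n$.

Let $C_K(u)=\int_{-\infty}^uK-I(u\ge0)$ and $f(u)=u\{K(u)-\frac12K*K(u)\}$. Put
$$\alpha=\sigma^2\int K^2,\qquad \beta=\sum_kd_k^2\int C_K^2,\qquad \ell=(\alpha/\beta)^{1/2},$$
$$V_1=\frac{4\ell\int f^2}{\int K^2\int C_K^2},\qquad V_2=\frac{2\ell\int (f')^2}{(\int K^2)^2}.$$
Both are positive, because $K-\frac12K*K$ has integral $1/2$. The following theorems hold in Case I and in Case II.

**Theorem 1.** *Assume (A.1)–(A.5). Along every sequence $m\in\mathcal F_n$,*
$$n^{1/4}(\hat h_{\rm CV}/h_M-1)\Rightarrow N(0,V_1+V_2).\tag{3.1}$$
*If $\kappa=0$, $a=1$, and $\lambda\to\infty$ with $\lambda\le\log n$ and $\lambda\kappa_n\to0$, then also*
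$$n^{1/4}(\tilde h/h_M-1)\Rightarrow N(0,V_1).\tag{3.2}$$

When $\kappa=0$, one may always take $\lambda=\log(1/\kappa_n)$. By (3.1), $\mathcal R(\hat h_{\rm CV})=V_1+V_2$ for every $\kappa$. The main result says that this is optimal if and only if $\kappa=\infty$.

**Theorem 2.** *Under (A.1)–(A.5),*
$$\begin{aligned}
&\mathcal R^*=V_1&&\text{if }\kappa=0,\\
&V_1<\mathcal R^*<V_1+V_2&&\text{if }0<\kappa<\infty,\\
&\mathcal R^*=V_1+V_2&&\text{if }\kappa=\infty.
\end{aligned}$$
*Moreover, there are positive constants $c$ and $C$, not depending on $\kappa$, such that*
$$c\,\kappa^2\log^{2\nu}(1/\kappa)\le\mathcal R^*-V_1\le C\,\kappa^2\log^{2\nu}(1/\kappa)\qquad\text{for }0<\kappa\le1/2.\tag{3.3}$$
*Each upper bound is achieved by a selector of the form (2.2).*

The two efficiency properties cannot be combined.

**Theorem 3.** *Assume (A.1)–(A.5). If $\mathcal R(\hat h)=V_1$ for some sequence of neighborhoods of $m_0$ with $\kappa=0$, then $\mathcal R(\hat h)=\infty$ for every sequence of neighborhoods of $m_0$ with $\kappa=\infty$.*

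Four remarks conclude this section.

**Remark 3.1.** For $m=m_0$, (3.1) is the limit (3.4) of Wu and Chu (1993), apart from one sign. In their notation, $f'=(K-G)-K*(K-G)$ and $2f=C_{G-2K}*K+C_K*G-C_{G-K}$. Their $\psi_K$ is printed with $+C_{G-K}$. That term comes from their $\mathrm{Cross}(h)$, which carries the factor $-2$, so the sign should be negative. The proof below does not use their formula.

**Remark 3.2.** For selectors with values in $H_n$, the loss $n^{1/2}(\hat h/h_M-1)^2$ in (2.1) may be replaced by $2n^{1/2}\{d_M(\hat h)/d_M(h_M)-1\}$. By Lemma 1 and Taylor's theorem, the two truncated losses differ by $o(1)$ uniformly. The theorems therefore also give the smallest possible excess MASE.

**Remark 3.3.** Two further jumps already make the rate $n^{-1/4}$ optimal. To see this, in the lower bound of Section 5 omit the $\zeta_l$, and take $e_0$ to be a normalized indicator of an interval on which $f((x-t_1)/h_0)$ is positive. It matters that the jumps may be close together. If they are known to be a fixed distance apart, their sizes can be estimated faster (Müller (1992)), and our lower bounds do not apply.

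**Remark 3.4.** The exact value of $\mathcal R^*$ for $0<\kappa<\infty$ is not determined here.

## 4. A Numerical Example

The ratio $V_1/(V_1+V_2)$ depends only on $K$. For the triweight kernel $K(u)=\frac{35}{32}(1-u^2)_+^3$, numerical integration gives
$$\int K^2\approx0.816,\quad \int C_K^2\approx0.0831,\quad \int f^2\approx0.0165,\quad \int(f')^2\approx0.363.$$
Hence $V_1\approx0.97\ell$ and $V_2\approx1.09\ell$. When $\kappa=0$, the efficiency of cross-validation is about 47%, whatever the jump sizes and the noise level. This is a limiting value, and no claim is made about small samples.

## 5. Proofs

Rescaling the responses changes only constants in the bounds below, so take $\sigma=1$. Functions are identified with their vectors of values at the design points. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

Lemmas 1–3 concern an arbitrary sequence $m=m_0+\phi$ with $\|\phi\|^2=o(n^{1/2})$. Their conclusions are therefore uniform over $\mathcal F_n$. In (2.1) we may replace $\hat h/h_M-1$ by $\log(\hat h/h_M)$, since this changes the truncated loss by $o(1)$ uniformly.

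Put $s=\log h$, $s_M=\log h_M$, and $\hat s=\log\hat h_{\rm CV}$. Quantities depending on $h$ are differentiated with respect to $s$. Let $I_J$ be the coordinate projection on $J$. Let $W$ be the matrix with $(WY)_j=\hat m_j(x_j)$ for $j\in J$, and with zero rows otherwise. Set
$$R=I_J-W,\qquad U=R^TR-I_J,\qquad A=U'.$$
The matrices $W$ and $U$, and their first two derivatives, have entries $O(1/(nh))$ that vanish for $|i-j|>2nh$. Their operator norms are thus $O(1)$, and their squared Frobenius norms are $O(1/h)$. By the symmetry of $K$, the matrix $R$ and its derivatives annihilate affine sequences.

Finally, put $\Gamma=2(\alpha\beta)^{1/2}$ and
$$M(s)=E\{n\mathrm{CV}(h)\}-|J|=\|Rm\|^2+\|W\|_F^2,$$
$$P(s)=\alpha/h+\beta nh=\Gamma n^{1/2}\cosh\{s-\log(\ell n^{-1/2})\}.$$

**Lemma 1.** *Uniformly on $H_n$, for $k=0,1,2$, both $M^{(k)}$ and $(nd_M)^{(k)}$ equal $P^{(k)}+o(P)$. Also $h_M\sim\ell n^{-1/2}$ and $M'(s_M)=O(1)$. Whenever $h\sim\ell n^{-1/2}$,*
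$$M''\sim\Gamma n^{1/2},\qquad 4\|Am\|^2\sim\Gamma^2V_1n^{1/2},\qquad 2\|A\|_F^2\sim\Gamma^2V_2n^{1/2}.\tag{5.1}$$

**Proof.** Let $\mathcal DK=-(uK)'$. Riemann approximation of the normalizing sum and its derivatives gives, for $j\in J$ and $0<|i-j|\le nh$,
$$W^{(k)}_{ji}=(nh)^{-1}\{\mathcal D^kK((j-i)/(nh))+o(1)\}\tag{5.2}$$
uniformly. For $x_j$ within $h$ of a jump $t_l$, it follows that
$$(R^{(k)}m_0)_j=-d_l\,\partial_s^kC_K((x_j-t_l)/h)+o(1).$$
At the other points this quantity is $O(h^2)$, by (A.1). Summing products of these expressions, and using $nh^4=o(nh)$, proves the expansion of $M^{(k)}$ at $m_0$. It also gives $\|R^{(k)}m_0\|^2=O(nh)$. Adding $\phi$ changes $M^{(k)}$ by $O(\|\phi\|(nh)^{1/2}+\|\phi\|^2)=o(P)$.

Let $w_0$ be the weight of $Y_j$ in $\hat m(x_j)$. Then $nd_M=(1-w_0)^2M+|J|w_0^2$ and $w_0^{(k)}=O(1/(nh))$. Hence
$$(nd_M)^{(k)}-M^{(k)}=O(P/(nh)).$$
This gives the expansion of $nd_M$, and so $h_M\sim\ell n^{-1/2}$. Since $d_M'$ vanishes at $s_M$, it also gives $M'(s_M)=O(1)$.

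Now let $h\sim\ell n^{-1/2}$. Suppose that $0<|i-j|\le2nh$ and that $i$ is farther than $2nh$ from the complement of $J$. By (5.2) and $U=-W-W^T+W^TW$,
$$A_{ij}=2(nh)^{-1}\{f'((i-j)/(nh))+o(1)\}.\tag{5.3}$$
The other entries contribute $O(1)$ to $\|A\|_F^2$. Thus $\|A\|_F^2\sim4h^{-1}\int(f')^2$. Summation of (5.3) gives
$$(Am_0)_i=2d_lf((x_i-t_l)/h)+o(1)\quad\text{if }|x_i-t_l|\le2h,\tag{5.4}$$
while $(Am_0)_i=O(h^2)$ elsewhere. Thus $\|Am_0\|^2\sim4nh\sum d_l^2\int f^2$. Since $\|A\phi\|=o(n^{1/4})$, (5.1) follows. ∎

**Lemma 2.** *With $A=A(s_M)$, put*
$$L_n=\frac{2m^TA\epsilon}{\Gamma n^{1/4}},\qquad Q_n=\frac{\epsilon^TA\epsilon-\operatorname{tr}A}{\Gamma n^{1/4}}.$$
*Then $EL_n^2\to V_1$, $EQ_n^2\to V_2$, and $n^{1/4}(\hat s-s_M)=-L_n-Q_n+o_p(1)$.*

**Proof.** The variances follow from (5.1). Define
$$Z(s)=n\mathrm{CV}(h)-\sum_{j\in J}\epsilon_j^2-M(s)=2m^TR^TR\epsilon+\epsilon^TU\epsilon-\operatorname{tr}U.$$
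For $k=0,1,2$, the norm bounds above give
$$E\{Z^{(k)}(s)^2\}\le C(nh+\|\phi\|^2+1/h)\le CP(s).$$
Since $|P'|\le P$,
$$E\sup\frac{|Z|}{P}\le E\frac{|Z(s_M)|}{P(s_M)}+\int\frac{E|Z|+E|Z'|}{P}\,ds\le Cn^{-1/4}+C\int_{-\infty}^\infty P^{-1/2}ds=O(n^{-1/4}).$$
Hence $M+Z=P\{1+o_p(1)\}$ uniformly on $H_n$. There is therefore a sequence $\delta_n\to0$ such that $|\hat s-s_M|\le\delta_n$ with probability tending to one.

On this interval the oscillation of $Z'$ is at most $\int|Z''|=O_p(\delta_nn^{1/4})$. By Lemma 1, the equation $M'(\hat s)+Z'(\hat s)=0$ becomes
$$(\Gamma+o_p(1))n^{1/2}(\hat s-s_M)=-Z'(s_M)+o_p(n^{1/4}).$$
Finally, $Z'(s_M)=\Gamma n^{1/4}(L_n+Q_n)$. ∎

**Lemma 3.** *Let $m\in\mathcal F_n$, $1\le\lambda\le\log n$, and $\lambda^\nu\kappa_n=O(1)$. Then*
$$n^{1/4}\log(\tilde h/h_M)=-L_n-(1-a)Q_n-aQ_n^*+ab_n+o_p(1).\tag{5.5}$$
*Here $Q_n^*$ is an even function of $\epsilon$ with mean zero and standard deviation at most $Ce^{-c\lambda}$. The term $b_n$ is nonrandom, with $|b_n|\le C\lambda^\nu\kappa_n+o(1)$.*

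**Proof.** We first remove $\hat\sigma$. Since $\sum(m(x_i)-m(x_{i-1}))^2=o(n^{1/2})$, we have $\hat\sigma^2=1+O_p(n^{-1/2})$. Also $|\partial_v\chi(x/v)|\le2\lambda/v$ for all $x$. There are $O(n^{1/2})$ blocks, so replacing $\hat\sigma$ by 1 changes $\Psi$ by $O_p(\lambda)$, uniformly in $h$.

Restrict attention to $|s-s_M|\le1$. Let $B^+$ be the set of indices within $3nh_M$ of $B$. Each $B^+$ meets a bounded number of the others. Thus, if $X_B$ depends only on the errors in $B^+$,
$$\operatorname{Var}\sum_BX_B\le C\sum_B\operatorname{Var}X_B.\tag{5.6}$$

Write $S_B=Y^TA_BY$, where $A_B=(R^TI_BR)'$, so that $\sum_BA_B=A$. The symmetric matrices $A_B$ and $A_B'$ are supported on $B^+\times B^+$, have entries $O(n^{-1/2})$, and annihilate affine sequences. Their traces and Frobenius norms are therefore bounded. Consequently $S_B^0=\epsilon^TA_B\epsilon$ and its derivative have uniformly exponential tails.

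Let $u_B$ be the Euclidean distance, on $B^+$, from $m$ to the affine sequences. Expanding the quadratic forms shows that
$$S_B-S_B^0\ \text{ and }\ (S_B-S_B^0)'\ \text{ have }L^2\text{ norms at most }C(u_B+u_B^2).\tag{5.7}$$

Call $B$ ordinary if $m_0$ has no jump in the range of $B^+$. All but $O(1)$ blocks are ordinary, and the others contribute $O(\lambda)$ to $\Psi$. For an ordinary block, let $v_B$ be the variation of $\phi$ on $B^+$. Then
$$u_B\le Cn^{-3/4}+\min\{\|I_{B^+}\phi\|,\ Cn^{1/4}v_B\}.\tag{5.8}$$
By the Cauchy–Schwarz inequality, the sum of $u_B+u_B^2$ over ordinary blocks is $o(n^{1/2})$. Moreover, summing over all blocks,
$$D_n:=\sum_B\min(\lambda,u_B+u_B^2)\le C\lambda^\nu\kappa_nn^{1/4}+C\lambda.\tag{5.9}$$
In Case I this holds because $v_B\ne0$ for at most $C\kappa_nn^{1/4}$ blocks. In Case II it follows from (5.8), $\sum v_B\le C\kappa_n$, and $\min(\lambda,u+u^2)\le2\lambda^{1/2}u$.

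Split each term of $\Psi$ as $X_B^0+X_B^1$, where
$$X_B^0=\chi(S_B^0)-c_B,\qquad X_B^1=\chi(S_B)-\chi(S_B^0).$$
The derivatives $(X_B^0)'$ have mean zero and bounded variance. By (5.6), their sum over ordinary blocks has $L^1$ norm $O(n^{1/4})$. Since $\chi'$ is bounded by 1 and is 1-Lipschitz,
$$|(X_B^1)'|\le|(S_B-S_B^0)'|+|(S_B^0)'|\,|S_B-S_B^0|.$$
By (5.7), the sum of these over ordinary blocks has expectation $o(n^{1/2})$. Both bounds are uniform in $s$. Integrate them over $|s-s_M|\le Tn^{-1/4}$ for fixed $T$, and use $\hat s-s_M=O_p(n^{-1/4})$. This gives
$$\Psi(\hat h_{\rm CV})=\sum_B(X_B^0+X_B^1)(s_M)+o_p(n^{1/4}).$$

From now on $s=s_M$. By (5.7) and $|X_B^1|\le4\lambda$, we have $\sum E|X_B^1|\le CD_n$. By (5.6) and (5.9), $\operatorname{Var}\sum X_B^1\le C\lambda D_n=o(n^{1/2})$. Hence $\sum X_B^1=\Gamma n^{1/4}\{b_n+o_p(1)\}$, with $b_n$ as stated.

Also $\sum X_B^0=\Gamma n^{1/4}(Q_n-Q_n^*)$, where $\Gamma n^{1/4}Q_n^*$ is the centered sum of the variables $S_B^0-\chi(S_B^0)$. These are even in $\epsilon$ and bounded by $|S_B^0|I(|S_B^0|>\lambda)$. The exponential tails and (5.6) give the bound on $Q_n^*$.

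To finish, note that $\hat h_{\rm CV}/(2\int K^2)=(1+o_p(1))/(\Gamma n^{1/2})$, and combine (2.2) with Lemma 2. ∎

**Proof of Theorem 1.** Diagonalize $A$ to write $L_n+Q_n=\sum_l\{\gamma_lz_l+\omega_l(z_l^2-1)\}$, with independent standard normal $z_l$. Here $\sum\gamma_l^2\to V_1$, $2\sum\omega_l^2\to V_2$, and $\max|\omega_l|=O(n^{-1/4})$. The logarithm of the moment generating function is
$$\sum_l\Big\{\frac{t^2\gamma_l^2}{2(1-2t\omega_l)}-t\omega_l-\frac12\log(1-2t\omega_l)\Big\}\longrightarrow\frac{t^2}2(V_1+V_2).$$
With Lemma 2 this proves (3.1). Under the conditions for (3.2), the right side of (5.5) is $-L_n+o_p(1)$, and $L_n$ is normal. ∎

**Proof of the upper bounds in Theorem 2.** Theorem 1 covers $\kappa=0$ and $\kappa=\infty$, the latter with $a=0$. Let $0<\kappa<\infty$, and fix $a$ and $\lambda$. In (5.5), $L_n$ is odd in $\epsilon$, while $Q_n$ and $Q_n^*$ are even and centered. Hence
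$$\mathcal R(\tilde h)\le V_1+\{(1-a)V_2^{1/2}+aCe^{-c\lambda}\}^2+Ca^2\lambda^{2\nu}\kappa^2.$$
Choose $\lambda$ so that $Ce^{-c\lambda}\le V_2^{1/2}/2$. The bound is then at most $V_1+V_2-aV_2+O(a^2)$, which is below $V_1+V_2$ for small $a>0$. For (3.3), take $a=1$ and let $\lambda$ be a large multiple of $\log(1/\kappa)$. ∎

**Proof of the lower bounds in Theorem 2.** Put $h_0=h_M(m_0)$ and $s_0=\log h_0$, and now let $A=A(s_0)$.

*Step 1: expansion of the target.* Adding $\phi$ to $m_0$ increases $M'(s_0)$ by $2m_0^TA\phi+\phi^TA\phi$. Lemma 1 and the mean value theorem give, uniformly on $\mathcal F_n$,
$$n^{1/4}(s_0-s_M)=(1+o(1))\,\xi(\phi)+o(1),\qquad \xi(\phi)=\frac{2m_0^TA\phi+\phi^TA\phi}{\Gamma n^{1/4}}.\tag{5.10}$$

*Step 2: least favorable directions.* Fix $\eta_1,\eta_2\in(0,1)$. We construct $O(n^{1/2})$ orthonormal step vectors $e_0,e_1,e_2,\ldots$, each with $O(1)$ jumps and entries $O(n^{-1/4})$. Writing $\mu_l=e_l^TAe_l$, they will satisfy, for large $n$,
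$$e_0^TAm_0\ge(1-\eta_1)\|Am_0\|,\qquad \sum_{l\ge1}\mu_l^2\ge(1-\eta_2)\|A\|_F^2.\tag{5.11}$$

For $e_0$, replace $f$ in (5.4) by a fixed step function on $[-2,2]$ that is close to it in $L^2$, and normalize.

For the other vectors, fix a large integer $g$. Divide the indices into cells, each made of $g^2$ consecutive steps of $\lceil nh_0/g\rceil$ indices. Keep the cells farther than $2nh_0$ from all $nt_k$ and from the complement of $J$. For each such cell, let $\Pi$ project onto the vectors that are constant on its steps and zero outside it.

The entries of $A$ whose indices do not lie in a common retained cell carry a fraction $O(1/g)+o(1)$ of $\|A\|_F^2$. Within a cell, $\Pi A\Pi$ is obtained by averaging $A$ over products of steps. By (5.3) and the Lipschitz continuity of $f'$, averaging loses a further fraction $O(1/g^2)+o(1)$. Thus the sum of $\|\Pi A\Pi\|_F^2$ over the cells is at least $(1-\eta_2)\|A\|_F^2$ when $g$ is large.

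Take the $e_l$, $l\ge1$, to be orthonormal eigenvectors of the matrices $\Pi A\Pi$ in the ranges of the $\Pi$. Each has at most $g^2+1$ jumps and entries at most $(g/(nh_0))^{1/2}$ in absolute value. They do not depend on $\eta_1$, and their supports are disjoint from that of $e_0$. This proves (5.11). Let $\bar\mu$ be a constant bounding the operator norm of $A$, so that $|\mu_l|\le\bar\mu$.

*Step 3: the prior.* Fix $\Theta_1,\Theta_2,\tau>0$. Let $\theta_1,\theta_2$ be independent, with densities $\Theta_i^{-1}\cos^2(\pi\theta/(2\Theta_i))$ on $[-\Theta_i,\Theta_i]$. Their Fisher informations are $\pi^2/\Theta_i^2$. Given these parameters, let the $\zeta_l$ be independent, equal to $\pm\tau$ with probability $p_l/2$ each and to zero otherwise, where
$$p_l=n^{-1/4}\tau^{-2}(\bar\mu\Theta_2+\theta_2\mu_l).$$
Set $\phi=\theta_1e_0+\phi_*$, with $\phi_*=\sum_{l\ge1}\zeta_le_l$.

With probability tending to one, at most $C\Theta_2\tau^{-2}n^{1/4}$ of the $\zeta_l$ are nonzero. Then $\|\phi\|^2=O(n^{1/4})$, the number of jumps of $\phi$ is at most $C_0\Theta_2\tau^{-2}n^{1/4}+O(1)$, and its total variation is at most $C_0\Theta_2\tau^{-1}+O(n^{-1/4})$. Of the parameters just introduced, $C_0$ depends only on $\eta_2$. So in both cases $m_0+\phi\in\mathcal F_n$ with probability tending to one, provided that
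$$C_0\Theta_2\tau^{-2\nu}<\kappa.\tag{5.12}$$
If $\phi_*$ is omitted, membership holds for every $\kappa$ and all large $n$, by (A.5).

Given $\theta_2$, the variable $m_0^TA\phi_*$ has mean zero and variance at most $\tau^2\max p_l\,\|Am_0\|^2=O(n^{1/4})$. The variable $\phi_*^TA\phi_*$ has mean $\tau^2\sum p_l\mu_l$ and variance at most
$$\tau^4\sum p_l\mu_l^2+2\tau^4(\max p_l)^2\|A\|_F^2=O(n^{1/4}).$$
The terms of $\phi^TA\phi$ involving $e_0$ are $O_p(n^{1/8})$. Therefore
$$\xi(\phi)=\xi^*+o_p(1),\qquad \xi^*=c_0+c_1\theta_1+c_2\theta_2,\tag{5.13}$$
where $c_0$ is nonrandom and bounded, and
$$c_1=\frac{2e_0^TAm_0}{\Gamma n^{1/4}},\qquad c_2=\frac{\sum_{l\ge1}\mu_l^2}{\Gamma n^{1/2}}.$$
By (5.1), (5.11), and $\sum\mu_l^2\le\|A\|_F^2$, we have, up to $o(1)$,
$$c_1^2\ge(1-\eta_1)^2V_1,\qquad (1-\eta_2)\Gamma V_2/2\le c_2\le\Gamma V_2/2.$$

*Step 4: the information bound.* Given a selector $\hat h$, let $\hat\xi$ be $n^{1/4}(s_0-\log\hat h)$, truncated to a fixed bounded interval containing all values of $\xi^*$. By (5.10) and (5.13),
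$$\limsup E(\hat\xi-\xi^*)^2\le\mathcal R(\hat h),\tag{5.14}$$
where the expectation includes the prior.

Given $(\theta_1,\theta_2)$, the variables $z_l=e_l^T(Y-m_0)$ are independent. The component of $Y-m_0$ orthogonal to all the $e_l$ is independent noise. We have $z_0\sim N(\theta_1,1)$. For $l\ge1$, the density of $z_l$ relative to $N(0,1)$ is
$$1+p_l\{e^{-\tau^2/2}\cosh(\tau z)-1\}\ge1-p_l.$$
The expression in braces has mean zero and variance $\cosh\tau^2-1$ under $N(0,1)$. The Fisher information for $\theta_2$ is thus at most $(1+o(1))\Gamma c_2\tau^{-4}(\cosh\tau^2-1)$.

We use the van Trees argument (see Gill and Levit (1995)). Let $\Lambda_i$ be the derivative in $\theta_i$ of the log joint density of $(\theta_1,\theta_2,Y)$. The two scores are independent and centered, and integration by parts gives $E\{(\hat\xi-\xi^*)\Lambda_i\}=c_i$. Bessel's inequality yields $E(\hat\xi-\xi^*)^2\ge\sum_{i=1}^2c_i^2/E\Lambda_i^2$. Letting $\eta_1\to0$ and $\Theta_1\to\infty$ after $n\to\infty$, we obtain, subject to (5.12),
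$$\mathcal R^*\ge V_1+\frac{(1-\eta_2)^2V_2}{2\tau^{-4}(\cosh\tau^2-1)+4\pi^2/(\Gamma^2V_2\Theta_2^2)}.\tag{5.15}$$

With $\phi_*$ omitted, the same argument gives $\mathcal R^*\ge V_1$ for every $\kappa$. If $\kappa>0$, then (5.12) can be satisfied, so $\mathcal R^*>V_1$. If $\kappa=\infty$, let $\Theta_2\to\infty$, $\tau\to0$, and $\eta_2\to0$ in (5.15) to get $\mathcal R^*\ge V_1+V_2$.

For (3.3), take $\eta_2=1/2$, $\tau^2=\log(1/\kappa)$, and $\Theta_2=\kappa\tau^{2\nu}/(2C_0)$. The denominator in (5.15) is then at most $C\kappa^{-2}\tau^{-4\nu}$. ∎

**Proof of Theorem 3.** We combine the preceding construction with a change of measure of the kind used by Brown and Low (1996). Take $\tau=1$ and $\eta_2=1/2$, and fix $\Theta_2$. For each $n$, choose $\theta_2=\pm\Theta_2$ so that $|c_0+c_2\theta_2|\ge c_2\Theta_2$.

Let $\mathbb P_1$ be the law of $(\theta_1,Y)$ for this $\theta_2$, and let $\mathbb P_0$ be its law when $\phi_*$ is omitted. Then
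$$E_0(d\mathbb P_1/d\mathbb P_0)^2=\prod_l\{1+p_l^2(\cosh1-1)\}\le C_1,$$
where $C_1$ does not depend on $n$, $\eta_1$, or $\Theta_1$.

Truncate $\hat\xi$ to an interval containing the targets under both laws, and put
$$X=\hat\xi-c_1\theta_1-c_1\Lambda_1/E\Lambda_1^2.$$
The hypothesis, (5.14) under $\mathbb P_0$, and the identity $E_0\{(\hat\xi-c_1\theta_1)\Lambda_1\}=c_1$ give
$$\limsup E_0X^2\le V_1-\frac{(1-\eta_1)^2V_1}{1+\pi^2/\Theta_1^2}.$$
Choose $\eta_1$ and $\Theta_1$ so that the right side is below $1/C_1$. By the Cauchy–Schwarz inequality, $E_1|X|\le1$ for large $n$. Since $E_1\Lambda_1=0$, it follows that
$$|E_1(\hat\xi-\xi^*)|\ge c_2\Theta_2-1.$$

When $\kappa=\infty$, condition (5.12) holds, and (5.14) applies under $\mathbb P_1$. Hence $\mathcal R(\hat h)\ge(\Gamma V_2\Theta_2/4-1)_+^2$. Since $\Theta_2$ was arbitrary, $\mathcal R(\hat h)=\infty$. ∎

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

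Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20**, 2057–2070.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hall, P. and Marron, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* **15**, 163–181.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90**, 149–173.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86–101.

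Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *Ann. Statist.* **27**, 415–438.

Müller, H. G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.

Van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Ann. Statist.* **20**, 1647–1657.

Wu, J. S. and Chu, C. K. (1993). Nonparametric function estimation and bandwidth selection for discontinuous regression functions. *Statist. Sinica* **3**, 557–576.
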